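# One Product at a Time: An Elementary Proof of Prior-Kernel Stability under μP

Claude

*Autonomous unpublished manuscript*

## Abstract

Transferring Laplace uncertainty from a narrow network to a wide one requires a prior kernel that converges with width. Bergna et al. (2026) prove this convergence for ReLU networks trained under the Maximal Update Parametrization (μP), using a smoothing argument and the Tensor Programs Master Theorem. We give a short proof that needs neither. We resample one direction of a Gaussian weight matrix, which rewrites the training computation with one fewer Gaussian matrix product. When no products remain, a law of large numbers finishes the proof. We recover the full theorem, including almost-sure convergence, Adam-type optimizers, weight decay and vector outputs, and we drop its moment assumption.

## 1 Introduction

A linearized Laplace posterior depends on the weight prior through the *prior kernel* $K_n=J_nS_nJ_n^\top$. Here $J_n$ is the Jacobian of the trained width-$n$ network and $\lambda^{-1}S_n$ is the prior covariance. Bergna et al. (2026) choose $S_n$ so that $K_n$ converges under μP. This is their Theorem 1, the main result behind their method σTransfer. Their other three theorems carry this convergence to posteriors, precisions and decisions by continuity.

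How much theory does kernel convergence need? The original proof trains a second network with a smoothed activation and applies the Master Theorem of Yang and Littwin (2023) to it. It then couples the two training runs and removes the smoothing in an iterated limit. The Master Theorem handles the central difficulty: each initial weight matrix, and its transpose, is applied to vectors that depend on that matrix.

This difficulty is absent from the *first* matrix product, whose output is a fresh Gaussian vector. We show that this vector can be moved into the initialization, leaving a computation of the same kind with one fewer product. So only a first product ever has to be analysed:

$$
\underbrace{N\text{ products}}_{\text{training}}
\;\longrightarrow\;
\underbrace{N-1\text{ products}}_{\text{one resampling}}
\;\longrightarrow\cdots\longrightarrow\;
\underbrace{0\text{ products}}_{\text{law of large numbers}}
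\;\Longrightarrow\;
\underbrace{K_n\to K_\infty}_{\text{kernel stability}} .
$$

Our contributions are:

1. *An elementary proof* of prior-kernel stability. Its probabilistic ingredients are the independence of orthogonal Gaussian components, a fourth-moment bound and a crude bound on the norm of a Gaussian matrix.
2. *Fewer hypotheses.* The original theorem assumes that all empirical moments of the forward, backward and optimizer histories stay bounded. We assume no such bound.

## 2 Related work

μP is due to Yang and Hu (2021). We borrow from the Tensor Programs series the idea of writing training as a list of vector operations. Nonlinear outer products for adaptive optimizers come from Yang and Littwin (2023), who also work with asymptotically equivalent vectors. The theorem and the kernel identity (4) are due to Bergna et al. (2026). Our gate and update estimates adapt two inequalities from their smoothing lemma, and we prove both here.

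The standard treatment of a reused Gaussian matrix conditions on all its earlier uses (Bolthausen, 2014; Bayati and Montanari, 2011). This introduces inverses of Gram matrices, whose degeneracy is handled by perturbation (Javanmard and Montanari, 2013) or by rank stability (Yang, 2020).

Two works are closest to our argument. Lu (2021) reveals a Gaussian matrix one direction at a time in order to simulate dynamics cheaply, and identity (1) below is a form of his first step. Reeves (2025) couples first-order methods to a Gaussian process by querying the matrix along idealized iterates, as we also do. His error bounds assume Lipschitz maps and a positive definite covariance. What we add is a class of approximate computations that contains exact ReLU training and is closed under a single resampling. This closure lets an induction replace the bookkeeping of earlier queries.

Recent quantitative results require more smoothness than ReLU has. Altrock and Dereich (2026) couple μP networks to independent neurons for $C^1$ activations. Mosig García (2026) gives rates for backward passes and for training in the neural tangent parametrization, assuming non-degeneracy and Lipschitz activation derivatives.

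## 3 Preliminaries

**Asymptotic equality.** For $u,v\in\mathbb R^n$, put $\langle u,v\rangle=u^\top v/n$ and $\|u\|^2=\langle u,u\rangle$. The matrix norms $\|\cdot\|_{\rm op}\le\|\cdot\|_F$ are the usual ones, so $\|Bu\|\le\|B\|_{\rm op}\|u\|$. Every random object is a sequence indexed by $n$, and we usually omit the index. We write $u\approx v$ if $\|u-v\|\to0$ almost surely, and likewise for scalars.

**Seeds and profiles.** A *seed* consists of an array $\xi\in\mathbb R^{n\times k}$ with $\mathcal N(0,1)$ entries and a fixed number of $n\times n$ matrices with $\mathcal N(0,1/n)$ entries. Here $k$ is fixed. All entries are independent at each width, while the dependence between widths is arbitrary. A *profile* is a Borel function $\varphi:\mathbb R^k\to\mathbb R$ of polynomial growth. We write $\varphi(\xi)$ for the vector $(\varphi(\xi_i))_{i\le n}$, where $\xi_i$ is the $i$th row of $\xi$.

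## 4 Method: eliminating Gaussian products

**One resampling.** Suppose that a seed matrix $A$ is first applied to a vector $e$ that depends only on $\xi$ and has $\|e\|=1$. Draw a new standard Gaussian vector $g'$, and set

$$
P=I-\tfrac1n ee^\top,\qquad g=Ae,\qquad A'=AP+\tfrac1n g'e^\top .
$$

Since $A'P=AP$, we have $A=A'P+\frac1n ge^\top$. Hence, for every $u$,

$$
\begin{aligned}
Au&=A'\bigl(u-\langle e,u\rangle e\bigr)+\langle e,u\rangle g,\\
A^\top u&=A'^\top u+\bigl(\langle g,u\rangle-\langle e,A'^\top u\rangle\bigr)e .
\end{aligned}
\tag{1}
$$

The matrix $A'$ is again Gaussian, and it is independent of $(\xi,g)$. The first product has become a new column $g$ of the seed, and each later product with $A$ costs exactly one product with $A'$.

**An example.** To evaluate $A^\top\operatorname{ReLU}(A\mathbf 1)$, take $e=\mathbf 1$ and $u=\operatorname{ReLU}(g)$. As $u$ is independent of $A'$, a second resampling gives $A'^\top u\approx g_2/\sqrt2$ with $g_2$ standard Gaussian. Then (1) gives $A^\top u\approx g_2/\sqrt2+\frac12\mathbf 1$. The correction $\frac12=\lim\langle g,u\rangle$ caused by reusing $A$ needs no separate calculation.

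## 5 Theoretical guarantees

**Theorem 1 (Prior-kernel stability; informal).** *Train a ReLU MLP of fixed depth and output dimension for a fixed number of μP steps with a Lipschitz entrywise optimizer. If its preactivations do not accumulate at zero, then its outputs and its σTransfer prior kernel converge almost surely on the training and evaluation inputs.*

Appendix C.1 contains the formal statement and the whole proof. The table compares it with the original argument.

| Issue | Bergna et al. (2026) | This paper |
|---|---|---|
| Reused matrices | Yang and Littwin (2023), Theorems 2.6.10 and 2.9.30 | Induction using (1) |
| ReLU derivative | Smoothed networks, coupled training runs, iterated limit | One count of sign changes |
| Empirical moments | All assumed bounded | No assumption |

**Scope.** The theorem covers every network and training rule in Theorem 1 of Bergna et al. and in their extension to vector outputs. It therefore supplies the kernel and mean convergence used in their transfer guarantees, which Appendix C.2 recalls.

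## 6 Conclusion

Prior-kernel stability follows from removing Gaussian products one at a time. The argument inverts no Gram matrix and trains no auxiliary network. It takes higher moments only of functions of independent Gaussians, where they are automatically finite.

### AI use statement

This paper, including its proofs, was written by an AI model.

## References

- F. Altrock and S. Dereich (2026). Maximal-update limits of neural networks: Operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452.
- M. Bayati and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory* 57.
- R. Bergna, F. Ruiz Mazo, N. Felicioni, J. M. Hernández-Lobato and K. Ciosek (2026). σTransfer: Uncertainty transfer from small to large networks under μP. arXiv:2610.11668.
- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics* 325.
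- A. Javanmard and A. Montanari (2013). State evolution for general approximate message passing algorithms, with applications to spatial coupling. arXiv:1211.5164.
- Y. M. Lu (2021). Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464.
- E. Mosig García (2026). Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191.
- G. Reeves (2025). Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- G. Yang (2020). Tensor Programs III: Neural matrix laws. arXiv:2009.10685.
- G. Yang and E. J. Hu (2021). Feature learning in infinite-width neural networks. arXiv:2011.14522.
- G. Yang and E. Littwin (2023). Tensor Programs IVb: Adaptive optimization in the ∞-width limit. arXiv:2308.01814.

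## Appendix

| Location | Contents |
|---|---|
| Appendix A | Limitations and future work |
| Appendix B | The network, its kernel and its gradients |
| Appendix C | Assumptions, formal statements and proofs |

## A Limitations and future work

We do not reprove the Master Theorem, which also covers pseudo-Lipschitz operations and non-Gaussian weights. Theorem 1 needs neither extension. Like the original proof, ours gives no convergence rate and keeps the condition at the ReLU kink as a hypothesis. Verifying that condition for specific datasets and optimizers is a natural next step.

## B Technical formulation of the network and prior

**Network.** Fix a depth $L$, an output dimension $q$, and a finite set $\mathcal X\subset\mathbb R^d$ consisting of the training inputs $D$ and the evaluation inputs. For $2\le\ell\le L$, put $M^\ell=W^\ell/\sqrt n$. The network is

$$
\begin{gathered}
z^1=d^{-1/2}W^1x+b^1,\qquad z^\ell=M^\ell h^{\ell-1}+b^\ell,\\
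h^\ell=\operatorname{ReLU}(z^\ell),\qquad f_\alpha=\langle a^\alpha,h^L\rangle+c_\alpha\quad(\alpha\le q).
\end{gathered}
\tag{2}
$$

With $\operatorname{ReLU}'(0)=0$, the sensitivities $r^{\ell,\alpha}=n\,\partial f_\alpha/\partial z^\ell$ satisfy

$$
r^{L,\alpha}=\mathbf 1\{z^L>0\}\odot a^\alpha,\qquad
r^{\ell-1,\alpha}=\mathbf 1\{z^{\ell-1}>0\}\odot (M^\ell)^\top r^{\ell,\alpha}.
\tag{3}
$$

We call the $b^\ell$, the $a^\alpha$ and the columns of $W^1$ the *vector parameters*.

**Kernel.** The σTransfer matrix $S_n$ is block diagonal and is a multiple of the identity on each block:

| Block | $W^1$ | $W^\ell$, $\ell\ge2$ | $b^\ell$ | $a^\beta$ | $c_\beta$ |
|---|---|---|---|---|---|
| Scale in $S_n$ | $nd$ | $n$ | $n$ | $n$ | $1$ |
| Derivative of $f_\alpha$ | $r^{1,\alpha}x^\top/(n\sqrt d)$ | $r^{\ell,\alpha}(h^{\ell-1})^\top/n^{3/2}$ | $r^{\ell,\alpha}/n$ | $\delta_{\alpha\beta}h^L/n$ | $\delta_{\alpha\beta}$ |

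For inputs $x,x'$, write $\Sigma_{\ell,n}=\langle h^\ell(x),h^\ell(x')\rangle$ and $\Pi^{\alpha\beta}_{\ell,n}=\langle r^{\ell,\alpha}(x),r^{\ell,\beta}(x')\rangle$. Summing over the blocks gives

$$
K_n^{\alpha\beta}(x,x')=\delta_{\alpha\beta}(1+\Sigma_{L,n})+\Pi^{\alpha\beta}_{1,n}(1+x^\top x')+\sum_{\ell=2}^L\Pi^{\alpha\beta}_{\ell,n}(1+\Sigma_{\ell-1,n}).
\tag{4}
$$

**Gradients.** At step $t$, the loss and minibatch determine an error signal $\chi_t=(\chi_t^\alpha(x))_{x\in D,\,\alpha\le q}$. The μP-scaled gradients, with all factors evaluated at step $t$, are

$$
\begin{gathered}
G_t^{M^\ell}=\sum_{x,\alpha}\chi^\alpha r^{\ell,\alpha}(h^{\ell-1})^\top,\qquad
G_t^{W^1}=d^{-1/2}\sum_{x,\alpha}\chi^\alpha r^{1,\alpha}x^\top,\\
G_t^{b^\ell}=\sum_{x,\alpha}\chi^\alpha r^{\ell,\alpha},\qquad
G_t^{a^\alpha}=\sum_x\chi^\alpha h^L,\qquad
G_t^{c_\alpha}=\sum_x\chi^\alpha .
\end{gathered}
\tag{5}
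$$

## C Proofs of the theoretical statements

### C.1 Formal statement and proof of Theorem 1: prior-kernel stability

**Assumption 1 (Finite-step μP training).** All widths are defined on one probability space. At initialization, the $M^\ell$ are fixed multiples of seed matrices, the vector parameters are fixed multiples (possibly zero) of columns of $\xi$, and the $c_\alpha$ converge almost surely to constants. Training lasts a fixed number $T$ of steps. Each $\chi_t$ is a fixed continuous function of the outputs at step $t$. Each parameter $\vartheta$ is updated entrywise by

$$
\vartheta_{t+1}=\rho_{\vartheta,t}\,\vartheta_t-\gamma_\vartheta\,Q_{\vartheta,t}(G_0^\vartheta,\dots,G_t^\vartheta),
\tag{6}
$$

where $\gamma_\vartheta=1/n$ for the $M^\ell$ and $\gamma_\vartheta=1$ otherwise. The constants $\rho_{\vartheta,t}$ and the globally Lipschitz functions $Q_{\vartheta,t}$ do not depend on $n$.

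This writes out Assumption 1 of Bergna et al., with the regularity of the error signal relaxed to continuity. Learning rates are absorbed into $Q_{\vartheta,t}$, and $\rho_{\vartheta,t}$ is decoupled weight decay. As in their paper, the rule includes SGD and Adam or AdamW with a positive stabilizer. Equivalent reparametrizations of μP leave (2) and (3) unchanged. If the shared minibatch path is drawn at random, independently of the initialization, we condition on it.

**Assumption 2 (No mass at the kink).** Every preactivation $z=z_t^\ell(x)$, with $t\le T$, $\ell\le L$ and $x\in\mathcal X$, satisfies

$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1n\#\{i:|z_i|\le\delta\}=0\quad\text{almost surely.}
\tag{7}
$$

This is the first half of their Assumption 2. We omit the second half, which is the moment condition.

**Definition 1 (Program).** A *program* over a seed is a finite list of random scalars and vectors. Each entry must be $\approx$ to one of the following expressions in earlier entries, with functions that do not depend on $n$.

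1. *Input:* $\varphi(\xi)$, for a profile $\varphi$.
2. *Scalar:* $\langle u,v\rangle$, a constant, or a continuous function of scalars.
3. *Coordinatewise:* $su$ for a scalar $s$, or $F(u^1,\dots,u^p)$ for a Lipschitz $F$ applied entrywise.
4. *Gate:* $\mathbf 1\{z>0\}\odot u$, where $z$ satisfies (7).
5. *Update:* $\frac1nQ\bigl(u^1(v^1)^\top,\dots,u^p(v^p)^\top\bigr)w$, for a Lipschitz $Q$ applied entrywise.
6. *Gaussian product:* $Au$ or $A^\top u$, for a seed matrix $A$.

**Lemma 1 (Two standard estimates).** *Let $\zeta\sim\mathcal N(0,I_k)$.*

*(a) Let $\Phi:\mathbb R^k\times\mathbb R^k\to\mathbb R$ be Borel with polynomial growth. Then $\varphi(y)=\mathbb E\,\Phi(y,\zeta)$ is a profile, and*

$$
\Bigl(\frac1n\sum_j\Phi(\xi_i,\xi_j)\Bigr)_{i\le n}\approx\varphi(\xi).
$$

*In particular, $\frac1n\sum_j\psi(\xi_j)\approx\mathbb E\,\psi(\zeta)$ for every profile $\psi$.*

*(b) Almost surely, each seed matrix satisfies $\|A\|_{\rm op}\le8$ for all large $n$.*

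*Proof.* (a) Integrating out $\zeta$ preserves measurability and polynomial growth. Put $\Delta_{ij}=\Phi(\xi_i,\xi_j)-\varphi(\xi_i)$ and $\epsilon_i=\frac1n\sum_j\Delta_{ij}$. Given $\xi_i$, the terms with $j\ne i$ are independent and centred, so

$$
\mathbb E\Bigl(\sum_{j\ne i}\Delta_{ij}\Bigr)^4\le3n^2\,\mathbb E\Delta_{12}^4 .
$$

The remaining term $\Delta_{ii}$ has a finite fourth moment that does not depend on $n$. Jensen's inequality now gives $\mathbb E\|\epsilon\|^4\le\mathbb E\epsilon_1^4=O(n^{-2})$. This is summable in $n$, so $\|\epsilon\|\to0$ almost surely. The last claim is the case $\Phi(y,y')=\psi(y')$.

(b) The Euclidean unit sphere has a $\frac14$-net with at most $9^n$ points, and $\|A\|_{\rm op}\le2\max y^\top Ay'$ over pairs from this net (Vershynin, 2018, Sections 4.2 and 4.4). Each $y^\top Ay'$ is $\mathcal N(0,1/n)$. Thus $\mathbb P(\|A\|_{\rm op}>8)\le81^ne^{-8n}$, and Borel–Cantelli applies. ∎

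**Lemma 2 (Programs without Gaussian products).** *In a program that does not use rule 6, every scalar is $\approx$ to a constant, and every vector $u$ is $\approx$ to $\bar u=\varphi_u(\xi)$ for some profile $\varphi_u$.*

*Proof.* We proceed along the list. By Lemma 1(a), the earlier vectors have almost surely bounded norms, and

$$
\langle u,v\rangle\approx\langle\bar u,\bar v\rangle\approx\mathbb E\,\varphi_u(\zeta)\varphi_v(\zeta).
$$

Continuous functions preserve scalar limits. Also $su\approx(\lim s)\bar u$ and $F(u^1,\dots,u^p)\approx F(\bar u^1,\dots,\bar u^p)$. This settles rules 1–3.

*Gate.* Let $E$ be the set of indices at which $\mathbf 1\{z_i>0\}\ne\mathbf 1\{\bar z_i>0\}$. For $i\in E$ we have $|z_i|\le|z_i-\bar z_i|$. So for every $\delta>0$,

$$
\frac{|E|}n\le\frac1n\#\{i:|z_i|\le\delta\}+\frac{\|z-\bar z\|^2}{\delta^2},
$$

and (7) gives $|E|/n\approx0$. By Cauchy–Schwarz and Lemma 1(a),

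$$
\bigl\|\mathbf 1\{z>0\}\odot u-\mathbf 1\{\bar z>0\}\odot\bar u\bigr\|
\le\|u-\bar u\|+\Bigl(\frac{|E|}n\cdot\frac1n\sum_i\bar u_i^4\Bigr)^{1/4}\approx0 .
$$

The new profile is $\mathbf 1\{\varphi_z>0\}\varphi_u$.

*Update.* Let $B$ be the matrix multiplying $w$ in rule 5, and let $\bar B$ be the same matrix built from the barred vectors. Since $\|\frac1nuv^\top\|_F=\|u\|\|v\|$,

$$
\begin{aligned}
\|B\|_F&\le|Q(0)|+\operatorname{Lip}(Q)\sum_m\|u^m\|\|v^m\|,\\
\|B-\bar B\|_F&\le\operatorname{Lip}(Q)\sum_m\bigl(\|u^m-\bar u^m\|\|v^m\|+\|\bar u^m\|\|v^m-\bar v^m\|\bigr)\approx0 .
\end{aligned}
$$

Hence $Bw\approx\bar B\bar w$. Lemma 1(a) supplies a profile for $\bar B\bar w$, on taking

$$
\Phi(y,y')=Q\bigl(\varphi_{u^1}(y)\varphi_{v^1}(y'),\dots,\varphi_{u^p}(y)\varphi_{v^p}(y')\bigr)\,\varphi_w(y').\qquad∎
$$

**Lemma 3 (Elimination).** *In every program, every scalar converges almost surely to a finite constant.*

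*Proof.* We induct on the number $N$ of uses of rule 6, over all seeds and programs at once. Lemma 2 is the case $N=0$.

Let $N\ge1$, and let $w$ be the first entry that uses rule 6. After transposing a seed matrix if necessary, $w\approx Av$. Lemma 2 applies to the entries before $w$. So $v\approx\bar v=\varphi_v(\xi)$, and by Lemma 1(a), $\|\bar v\|$ converges almost surely to a constant $\sigma$.

If $\sigma=0$, then $w\approx0$ by Lemma 1(b). Thus $w$ qualifies as an input, and the same list is a program with $N-1$ Gaussian products.

If $\sigma>0$, put $e=\bar v/\|\bar v\|$, with $e=\mathbf 1$ when $\bar v=0$. Enlarge the probability space to carry an independent $g'\sim\mathcal N(0,I_n)$ at each width. This does not affect almost-sure statements about the original variables. Define $P$, $g$ and $A'$ as in Section 4.

*The new seed.* Condition on $\xi$ and the other seed matrices, so that $e$ is fixed. The rows of $A$ are independent isotropic Gaussians, $e^\top e=n$ and $Pe=0$. Therefore $g=Ae$ is $\mathcal N(0,I_n)$ and is independent of $AP$. The matrix $A'$ arises from $A=AP+\frac1nge^\top$ by replacing $g$ with an independent copy. So $A'$ has the law of $A$ and is independent of $g$. This joint law of $(g,A')$ does not depend on the values we conditioned on. Appending the column $g$ to $\xi$ and replacing $A$ by $A'$ therefore gives a seed.

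*The new program.* We have $e\approx\varphi_v(\xi)/\sigma$ and $v\approx\sigma e$, so Lemma 1(b) gives $w\approx\sigma g$. Hence $e$, $g$ and $w$ are inputs over the new seed, as are all the old inputs. Place $e$ and $g$ at the start of the list. Express each remaining product with $A$ or $A^\top$ by (1), inserting the intermediate values just before it. Each such expression uses rules 2 and 3 and a single product with $A'$ or $A'^\top$.

No original entry has changed its value, so every gate still satisfies (7). The longer list is thus a program with $N-1$ Gaussian products that contains all the original scalars. In both cases the induction hypothesis completes the proof. ∎

**Theorem (Formal statement of Theorem 1).** *Under Assumptions 1 and 2, the outputs $f_\alpha(x)$ and the Gram entries $\Sigma_{\ell,n}(x,x')$ and $\Pi^{\alpha\beta}_{\ell,n}(x,x')$ converge almost surely to finite constants, jointly over all steps $t\le T$, layers, output indices and $x,x'\in\mathcal X$. Write $\Sigma_\ell$ and $\Pi_\ell^{\alpha\beta}$ for the limits at step $T$. At that checkpoint, jointly and almost surely,*

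$$
K_n^{\alpha\beta}(x,x')\longrightarrow
\delta_{\alpha\beta}(1+\Sigma_L)+\Pi_1^{\alpha\beta}(1+x^\top x')+\sum_{\ell=2}^L\Pi_\ell^{\alpha\beta}(1+\Sigma_{\ell-1}).
$$

*Proof.* We check that training is a program. The initial vector parameters are inputs, and the initial $c_\alpha$ fall under rule 2. Suppose that the list contains the vector and scalar parameters at step $t$, together with the vectors and scalars of all earlier steps.

Unrolling (6) and substituting (5) gives

$$
M_t^\ell=\kappa A+\tfrac1nQ\bigl(u^1(v^1)^\top,\dots,u^p(v^p)^\top\bigr).
$$

Here $\kappa$ is a constant, $A$ is a seed matrix, and the pairs $(u^m,v^m)$ are the listed vectors $\bigl(\chi_s^\alpha(x)r_s^{\ell,\alpha}(x),\,h_s^{\ell-1}(x)\bigr)$ with $s<t$. The function $Q$ is a linear combination of the $Q_{M^\ell,s}$ composed with finite sums, so it is Lipschitz. The transpose of $M_t^\ell$ has the same form, with $A^\top$ in place of $A$ and with $u^m$ and $v^m$ exchanged. Multiplication by either matrix therefore uses only rules 3, 5 and 6.

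We can now append the forward pass (2) and the error signal, using rules 2 and 3 for the remaining operations. Next we append the backward pass (3), whose gates are permitted by Assumption 2. Rules 2 and 3 then give the products $\chi_t^\alpha r_t^{\ell,\alpha}$, the vector and scalar gradients in (5), and their updates (6).

Continue through the forward and backward passes at step $T$, and append all Gram entries by rule 2. By Lemma 3, these finitely many entries and the outputs converge on one event of probability one. Identity (4) gives the limit of the kernel. ∎

The case $q=1$ is Theorem 1 of Bergna et al., and general $q$ is their corollary on fixed-dimensional outputs.

### C.2 Consequences for posterior, precision and decision transfer

For completeness, we recall how Bergna et al. pass from kernel stability to transfer in their Theorems 2–4. This argument is theirs and is not needed for Theorem 1.

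**Corollary 1 (Transfer).** *Suppose that the kernels $K_n$ and the trained outputs $f_n$ converge on $\mathcal X$, and that the likelihood curvatures $\Omega_n\succeq0$ converge. Let $\Lambda\subset(0,\infty)$ be compact. Then*

$$
C_n^\lambda=J_n(\mathcal X)\bigl(J_n(D)^\top\Omega_nJ_n(D)+\lambda S_n^{-1}\bigr)^{-1}J_n(\mathcal X)^\top
$$

*converges uniformly on $\Lambda$, as does every score that is a fixed continuous function of $(f_n,C_n^\lambda,\lambda)$. Optimize such scores over $\Lambda$, or over a finite action set at fixed $\lambda$. The optimizers converge to the limiting optimizer whenever it is unique. Using one width's optimizer at another width loses at most twice the uniform distance between their scores.*

*Proof.* The Woodbury identity gives

$$
\lambda C_n^\lambda=K_n(\mathcal X,\mathcal X)-K_n(\mathcal X,D)\,\Omega_n^{1/2}\bigl(\lambda I+\Omega_n^{1/2}K_n(D,D)\Omega_n^{1/2}\bigr)^{-1}\Omega_n^{1/2}K_n(D,\mathcal X).
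$$

The right side is continuous in $K_n\succeq0$, $\Omega_n\succeq0$ and $\lambda>0$. Uniform continuity on compact sets gives both uniform limits.

If two scores differ by at most $\varepsilon$ everywhere, an optimizer of one is within $2\varepsilon$ of optimal for the other. This proves the last claim. Applied to the continuous limiting score, it also shows that every cluster point of the optimizers is optimal in the limit. Compactness and uniqueness then give convergence. ∎

The validation negative log-likelihood is such a score. For Gaussian regression with positive noise, continuity is clear from its formula. For classification, the predictive probabilities $\mathbb E\operatorname{softmax}(f+C^{1/2}\zeta)$, with $\zeta$ standard Gaussian, are positive and are continuous in $(f,C)$ by dominated convergence. On a finite action set, convergence of the optimizers means that all sufficiently wide networks make the same decision.
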